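\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Hb}{H_{\mathrm{b}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\unit}{\mathbf{u}}
\newcommand{\Qup}{Q_n^{\uparrow}}
\newcommand{\emi}{\varepsilon_n^{\mathrm{MI}}}
\newcommand{\emax}{\varepsilon_n^{\mathrm{max}}}

\title{A Short Proof of the Rate and Leakage Formulas\\ of a Weak PIR Scheme for Graph-based Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph-based storage, the servers are the vertices of a simple graph, and each edge is a file held by its two endpoints. Weak private information retrieval lets a client download less in exchange for revealing something about which file it wants. Vidya, Anand and Krishnan gave a biased-coin protocol for this setting and computed its rate, mutual information leakage and maximal leakage, for one-bit files, a uniform request and non-colluding servers. We give a shorter, self-contained proof of their tradeoffs. Each server observes a word of weight at most one through a binary symmetric channel. The rate and the mutual information can be read off from this description. The maximal leakage becomes a geometric sum once the observations are grouped by the position of their first $1$. The proof applies to every orientation of the graph and every bias $p\in[1/2,1]$. It also gives the exact values in two situations where the published equalities hold only as upper bounds.
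\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} allows a client to fetch a file from several servers so that no single server learns which file was fetched. The cost of a protocol is measured by its \emph{rate}, the file size divided by the expected download. Sun and Jafar \cite{sunjafar} found the best rate when every server holds every file.

In graph-based storage, each file is held by just two servers, so the files form the edges of a graph. PIR in this model was introduced in \cite{raviv} and studied further in \cite{sadeh}. Shanbhag and Krishnan \cite[Section IV]{shanbhag} gave a protocol for any simple graph that works with one-bit files. It splits the vertices into independent sets and builds the queries from fair coins, one set after another.

Weak PIR (WPIR) \cite{lin19,lin22} tolerates some leakage in return for a higher rate. Vidya, Anand and Krishnan \cite{vak} brought WPIR to graphs by biasing the coins of \cite{shanbhag}. Their main results \cite[Theorems 1 and 2]{vak} give the rate, the mutual information (MI) leakage and the maximal leakage \cite{issa} of the resulting protocol. Their proof separates the servers according to the independent set containing them. For maximal leakage, it computes likelihood ratios, groups the queries by Hamming weight and applies the binomial theorem. Seshadri and Krishnan \cite{seshadri} later studied the same protocol under $\epsilon$-privacy, referring to \cite{vak} for the rate calculation. We know of no other proof of the two theorems.

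In this work, we derive both theorems from a single description of what a server sees. The contributions are as follows.
\begin{itemize}
\item Section~\ref{sec:model} gives the model and states the exact rate and leakages for any orientation of a simple graph (Theorems~\ref{thm:mi} and~\ref{thm:max}). Corollary~\ref{cor:vak} recovers the formulas of \cite{vak}. Two of these need a side condition to be equalities, and are upper bounds without it.
\item Section~\ref{sec:scheme} writes the protocol as one rule per edge, and Section~\ref{sec:proofs} contains the proofs. All servers are treated alike, and no likelihood ratio or enumeration by weight is needed. The argument includes the endpoint $p=1$, where the ratios used in \cite{vak} are undefined.
\item Section~\ref{sec:special} considers special graphs and shows that neither side condition can be dropped.
\end{itemize}

Most of the ingredients are known. Masking a unit vector with random bits goes back to \cite{chor}. Biased masks were used for WPIR in \cite{lin19,lin22}, where the MI leakage already takes the form of a query entropy minus a mask entropy. The channel we obtain is essentially the basic RAPPOR mechanism \cite{rappor}, against which an optimal attacker guesses a position reported as $1$; see \cite{gursoy,gonze} for attacks on such mechanisms. The link between maximal leakage and optimal guessing is from \cite{braun,issa}, and nearest-neighbour decoding is classical. The step we add is to break ties in favour of the \emph{first} $1$, so that each decoding region contributes a single monomial. Our rate and MI calculations are condensed forms of those in \cite{vak}. No result from these works is assumed below.

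\textit{Notation}: We write $[N]=\{1,\dots,N\}$. Addition over $\F$ is $\oplus$, the $k$-th unit vector is $\unit_k$, and $w(z)$ is the number of ones in $z$. The empty vector counts as $\zero$. The indicator of an event is $\mathbf{1}[\cdot]$. Logarithms are binary, $\Hb$ is the binary entropy function, and $0^0=1$.

\section{System Model and Main Results}
\label{sec:model}

\subsection{System Model}
\subsubsection{Storage Model}
Let $\mathcal{G}=([N],\mathcal{E})$ be a simple graph with $K=|\mathcal{E}|\ge1$ edges. Each edge $e$ carries a file $W_e$, kept by the servers at its two ends. The files are independent uniform bits.

\subsubsection{PIR Protocol}
The client wants $W_\theta$, where $\theta$ is uniform on $\mathcal{E}$. The index $\theta$, the files and the client's private randomness are mutually independent. The query $Q_n$ to server $n$ has one bit $Q_n(e)$ for each edge $e$ at $n$, and the answer is
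\begin{equation}
A_n=\bigoplus_{e\ni n}Q_n(e)\,W_e .
\end{equation}
If $Q_n=\zero$, nothing is sent and the client takes $A_n=0$. A protocol is correct if the queries and answers determine $W_\theta$. Its rate is $R=1/\mathbb{E}[D]$, where $\mathbb{E}[D]=\sum_n H(A_n\mid Q_n)$.

\subsection{Strict and Weak Privacy}
\begin{definition}[Per-server Leakage]
The MI leakage and the maximal leakage at server $n$ are
\begin{align}
\emi&=I(\theta;Q_n,A_n),\\
\emax&=\log\sum_q\max_{e\in\mathcal{E}}P(Q_n=q\mid\theta=e).
\end{align}
\end{definition}
Strict privacy asks that these vanish at every server. Weak privacy asks only that they stay below a prescribed level.

\subsection{Main Results}
\subsubsection{Preliminaries}
Fix any orientation of $\mathcal{G}$. An edge $m\to n$ is \emph{downstream} at $m$ and \emph{upstream} at $n$. Let $U_n$ be the number of upstream edges at $n$, and let $\Qup\in\F^{U_n}$ be the part of $Q_n$ on those edges. Put $\delta_n=1$ if $n$ has a downstream edge, and $\delta_n=0$ otherwise.

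The orientation used in \cite{shanbhag,vak} comes from a \emph{sequential independent-set partition} $[N]=\I_1\sqcup\dots\sqcup\I_\kappa$. Here each $\I_s$ is a largest, or merely maximal, independent set among the vertices not yet used. Each edge points from the earlier set to the later one.

\subsubsection{Leakage-Rate Tradeoffs}
The following statements concern the protocol of Section~\ref{sec:scheme} with bias $p\in[1/2,1]$.

\begin{theorem}[MI Leakage and Rate]
\label{thm:mi}
For every orientation, the protocol has rate $R(p)=1/\mathbb{E}[D(p)]$, where
\begin{equation}
\mathbb{E}[D(p)]=\sum_{n=1}^{N}\left[1-p^{U_n+\delta_n}\left(1-\frac{U_n(2p-1)}{Kp}\right)\right].
\label{eq:download}
\end{equation}
At every server $n$,
\begin{equation}
\emi=H(\Qup)-U_n\Hb(p).
\label{eq:mi}
\end{equation}
With $P_0(q)=p^{U_n-w(q)}(1-p)^{w(q)}$, the law of $\Qup$ is
\begin{equation}
P(\Qup=q)=\frac{K-U_n}{K}P_0(q)+\frac1K\sum_{k=1}^{U_n}P_0(q\oplus\unit_k).
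\label{eq:marginal}
\end{equation}
\end{theorem}

\begin{theorem}[Maximal Leakage]
\label{thm:max}
For every orientation and every server $n$, the same protocol satisfies
\begin{equation}
2^{\emax}=\sum_{k=1}^{U_n}p^k+
\begin{cases}
p^{U_n}, & U_n<K,\\
(1-p)\,p^{U_n-1}, & U_n=K.
\end{cases}
\label{eq:max}
\end{equation}
\end{theorem}

\begin{corollary}[The Tradeoffs of \cite{vak}]
\label{cor:vak}
Orient $\mathcal{G}$ by a sequential independent-set partition.

\noindent(i) Both leakages are zero on $\I_1$. At the other servers, the MI leakage is given by \eqref{eq:mi} and \eqref{eq:marginal}.

\noindent(ii) The expected download satisfies
\begin{align}
&\mathbb{E}[D(p)]\le|\I_1|(1-p)\notag\\
&\quad+\sum_{s=2}^{\kappa-1}\sum_{n\in\I_s}\left[1-\frac{p^{U_n+1}}{K}\left(K-\frac{U_n(2p-1)}{p}\right)\right]\notag\\
&\quad+\sum_{n\in\I_\kappa}\left[1-\frac{p^{U_n}}{K}\left(K-\frac{U_n(2p-1)}{p}\right)\right],
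\label{eq:vakdownload}
\end{align}
with equality if every server outside $\I_\kappa$ has a downstream edge.

\noindent(iii) For $n\notin\I_1$,
\begin{equation}
\emax\le\log\frac{p+p^{U_n}(1-2p)}{1-p},
\label{eq:vakmax}
\end{equation}
with equality if $U_n<K$. At $p=1$, the fraction stands for its limit $U_n+1$.
\end{corollary}

\begin{remark}
In \cite{vak}, \eqref{eq:vakdownload} and \eqref{eq:vakmax} are stated as equalities, and the two conditions are used tacitly in the derivation. Section~\ref{sec:special} shows that equality can fail without them. The protocol then does better than stated, so every rate-leakage guarantee in \cite[Theorems 1 and 2]{vak} holds on every graph. The indicator $\delta_n$ already appears in the restatement of the download in \cite[Eq.~(13)]{seshadri}. The case $U_n=K$ arises only when the edges form a star centred at $n$.
\end{remark}

\section{The Weak PIR Scheme for General Graphs}
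\label{sec:scheme}
The client draws independent bits $C_1,\dots,C_N$ with $P(C_n=0)=p$. For each edge $e$, oriented $m\to n$, it sets
\begin{equation}
Q_m(e)=C_m,\qquad Q_n(e)=C_m\oplus\mathbf{1}[\theta=e].
\label{eq:rule}
\end{equation}

\begin{remark}
Under \eqref{eq:rule}, a server receives its own coin on all its downstream edges. On each upstream edge it receives the neighbour's coin, flipped if that edge is wanted. These are exactly the queries that \cite[Eqs.~(12)--(14)]{vak} generates in $\kappa$ steps. The partition serves only to orient the edges.
\end{remark}

\begin{proposition}[Correctness \cite{shanbhag,vak}]
The answers satisfy $\bigoplus_nA_n=W_\theta$.
\end{proposition}
\begin{proof}
For $e=\{m,n\}$, the coefficient of $W_e$ in this sum is $Q_m(e)\oplus Q_n(e)=\mathbf{1}[\theta=e]$.
\end{proof}

\section{Proofs of Theorems 1 and 2}
\label{sec:proofs}
Fix a server $n$. Write $U=U_n$ and $\tau=U_n+\delta_n$, and let $e_1,\dots,e_U$ be its upstream edges. Let $Y\in\F^{\tau}$ be $\Qup$, followed by $C_n$ if $\delta_n=1$. This is just $Q_n$ with the repeated copies of $C_n$ deleted. Hence $Y$ and $Q_n$ determine each other, and $Y=\zero$ exactly when $Q_n=\zero$. By \eqref{eq:rule},
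\begin{equation}
Y=x_\theta\oplus Z,\qquad
x_e=\begin{cases}\unit_k,& e=e_k,\ k\in[U],\\ \zero,&\text{otherwise},\end{cases}
\label{eq:channel}
\end{equation}
where $Z$ lists the coins of the $U$ upstream neighbours, followed by $C_n$ if $\delta_n=1$. These coins belong to distinct vertices, because $\mathcal{G}$ is simple. So $Z$ consists of $\tau$ independent bits, each zero with probability $p$, and is independent of $\theta$. In other words, the server sees $x_\theta$ through a binary symmetric channel.

\subsection{Rate}
A nonempty sum of distinct files is a uniform bit, so $H(A_n\mid Q_n)=1-P(Z=x_\theta)$. Exactly $U$ of the $K$ words $x_e$ are unit vectors, and the rest are zero. Therefore
\begin{equation*}
P(Z=x_\theta)=p^{\tau}\left(1-\frac UK+\frac UK\cdot\frac{1-p}{p}\right).
\end{equation*}
Summing $1-P(Z=x_\theta)$ over the servers gives \eqref{eq:download}.

\subsection{Mutual Information Leakage}
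The files are independent of $(\theta,Q_n)$, so $A_n$ is independent of $\theta$ given $Q_n$. A translation preserves entropy, so
\begin{equation*}
\emi=I(\theta;Y)=H(Y)-H(Z)=H(Y)-\tau\Hb(p).
\end{equation*}
Since $C_n$ is independent of $\Qup$, we have $H(Y)=H(\Qup)+\delta_n\Hb(p)$, which gives \eqref{eq:mi}. Averaging the law of the first $U$ coordinates of \eqref{eq:channel} over $\theta$ gives \eqref{eq:marginal}. This proves Theorem~\ref{thm:mi}.\hfill$\square$

\subsection{Maximal Leakage}
By \eqref{eq:channel},
\begin{equation*}
2^{\emax}=\sum_{y\in\F^\tau}\max_{e\in\mathcal{E}}P(Z=y\oplus x_e).
\end{equation*}
As $p\ge1/2$, the maximum is attained by any $e$ that leaves the fewest ones in $y\oplus x_e$.

For $k\in[U]$, let $B_k$ be the set of words whose first $1$ is in position $k$. Adding $x_{e_k}$ to such a word removes a $1$, and no $x_e$ can remove more. So $e_k$ is a maximizer throughout $B_k$, and $B_k$ contributes
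\begin{equation*}
P(Z\oplus\unit_k\in B_k)=P(Z_1=\dots=Z_k=0)=p^k .
\end{equation*}

The remaining words begin with $U$ zeros; call this set $B_0$. Here each upstream edge adds a $1$, and any other edge changes nothing. If $U<K$, such another edge exists, and $B_0$ contributes $P(Z\in B_0)=p^U$. If $U=K$, all edges tie, and $B_0$ contributes $P(Z\oplus\unit_1\in B_0)=(1-p)p^{U-1}$. This proves Theorem~\ref{thm:max}.\hfill$\square$

\subsection{Recovering the Formulas of \cite{vak}}
Corollary~\ref{cor:vak} follows by substitution. On $\I_1$ we have $U_n=0$, which gives (i).

The right side of \eqref{eq:vakdownload} is \eqref{eq:download} with $\delta_n$ replaced by $\mathbf{1}[n\notin\I_\kappa]$, which is at least $\delta_n$. The inner parenthesis in \eqref{eq:download} is nonnegative, because $U_n\le K$ and $2p-1\le p$. So the replacement cannot decrease any term, and it changes nothing under the stated condition. This gives (ii).

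Finally, (iii) follows from $1-p\le p$ and the geometric sum
\begin{equation*}
\sum_{k=1}^{U}p^k+p^U=\frac{p+p^U(1-2p)}{1-p}.\tag*{$\square$}
\end{equation*}

\section{Special Graphs}
\label{sec:special}
We now check the two equality conditions of Corollary~\ref{cor:vak} on some examples. In each one, the partition uses a largest independent set at every step.

\subsection{Complete Graphs}
In the complete graph on $N\ge3$ vertices, each $\I_s$ is a single server. It has $s-1<K$ upstream edges, and it has a downstream edge whenever $s<N$. Both \eqref{eq:vakdownload} and \eqref{eq:vakmax} are therefore equalities.

\subsection{Complete Bipartite Graphs}
Let the sides be $\I_1$ and $\I_2$, of sizes $N_1\ge N_2\ge1$. Every server in $\I_1$ has a downstream edge, so \eqref{eq:vakdownload} is an equality. On $\I_2$ we have $U_n=N_1$, while $K=N_1N_2$. Hence \eqref{eq:vakmax} is an equality when $N_2\ge2$.

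When $N_2=1$, the graph is a star whose centre has $U_n=K$. By \eqref{eq:max}, the inequality \eqref{eq:vakmax} is then strict for all $p>1/2$. For instance, take two files and $p=0.9$. The leakage at the centre is $\log1.8$. The right side of \eqref{eq:vakmax} is $\log2.52$, which exceeds the one bit that a choice between two files can leak.

\subsection{A Triangle with a Pendant Path}
Take the triangle on $\{1,2,3\}$ together with the edges $\{1,4\}$ and $\{4,5\}$. Let $\I_1=\{1,5\}$, $\I_2=\{2,4\}$ and $\I_3=\{3\}$. Server $4$ lies outside the last set but has no downstream edge. At $p=1/2$, the download \eqref{eq:download} is $13/4$, whereas the right side of \eqref{eq:vakdownload} is $27/8$.

\section{Conclusion}
The rate and both leakages of the protocol of \cite{vak} follow from the channel description \eqref{eq:channel}. A server's download and leakage depend on the graph only through $K$, $U_n$ and $\delta_n$. Since the formulas hold for all orientations, one may ask which orientation gives the best rate under a given leakage budget. We have not addressed that question, or the optimality of the protocol among all WPIR schemes.

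\begin{thebibliography}{99}
\bibitem{chor} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{sunjafar} H.~Sun and S.~A.~Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\bibitem{raviv} N.~Raviv, I.~Tamo, and E.~Yaakobi, ``Private information retrieval in graph-based replication systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, 2020.
\bibitem{sadeh} B.~Sadeh, Y.~Gu, and I.~Tamo, ``Bounds on the capacity of private information retrieval over graphs,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~18, 2023.
\bibitem{shanbhag} V.~Shanbhag and P.~Krishnan, ``Private information retrieval for graph-based replication with minimal subpacketization,'' arXiv:2601.09957, 2026.
\bibitem{lin19} H.-Y.~Lin, S.~Kumar, E.~Rosnes, A.~Graell i Amat, and E.~Yaakobi, ``Weakly-private information retrieval,'' arXiv:1901.06730, 2019.
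\bibitem{lin22} H.-Y.~Lin, S.~Kumar, E.~Rosnes, A.~Graell i Amat, and E.~Yaakobi, ``Multi-server weakly-private information retrieval,'' arXiv:2007.10174, 2020.
\bibitem{vak} S.~Vidya, C.~Anand, and P.~Krishnan, ``Weak private information retrieval for graph-based storage,'' arXiv:2607.21014, 2026.
\bibitem{issa} I.~Issa, A.~B.~Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.
\bibitem{seshadri} J.~Seshadri and P.~Krishnan, ``Weak private information retrieval for graph-based storage under $\epsilon$-privacy,'' arXiv:2610.19456, 2026.
\bibitem{rappor} \'U.~Erlingsson, V.~Pihur, and A.~Korolova, ``RAPPOR: Randomized aggregatable privacy-preserving ordinal response,'' in \emph{Proc. ACM CCS}, 2014.
\bibitem{gursoy} M.~E.~Gursoy, L.~Liu, K.-H.~Chow, S.~Truex, and W.~Wei, ``An adversarial approach to protocol analysis and selection in local differential privacy,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~17, 2022.
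\bibitem{gonze} R.~G.~Gonze, N.~Fernandes, H.~H.~Arcolezi, C.~Palamidessi, and N.~Bielova, ``Beyond epsilon: A principled QIF framework for local differential privacy,'' arXiv:2605.26465, 2026.
\bibitem{braun} C.~Braun, K.~Chatzikokolakis, and C.~Palamidessi, ``Quantitative notions of leakage for one-try attacks,'' \emph{Electron. Notes Theor. Comput. Sci.}, vol.~249, pp.~75--91, 2009.
\end{thebibliography}

\end{document}
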